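# When is demodulation the best a relay array can do?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relay array of Alamino and Saad, in which a receiver hears a binary codeword together with the average of many one-bit relay outputs, is studied with independent Gaussian noises and arbitrary processing at the relays. For typical codes of Shannon's random ensemble, the many-relay threshold for reliable communication is found exactly at rates up to 0.26 bit for all gains, and up to 0.6 bit when the direct gain is at least that of the array. In this range, relays that cannot decode the message can do no better than forward the sign of each received symbol, even if they know the code. The proof rests on a sharp spectral inequality for the binary-input Gaussian channel. With a direct link and sufficiently noisy relays, demodulation also achieves the many-relay capacity over all binary codes.

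## I. Introduction

Relaying is a basic operation of communication networks, yet the best thing for a relay to do is rarely known. Capacities have been found for special cases of the classical relay channel [1] and of the relay-without-delay [2]. For parallel Gaussian relays with real-valued outputs [3], forms of amplification are asymptotically optimal in certain regimes [4], and are within a constant gap of capacity in symmetric networks [5].

Alamino and Saad [6] applied statistical mechanics to a binary network, in which each relay forwards the sign of what it receives. They regarded this Demodulate-and-Forward strategy as a naive substitute for decoding at the relays, which they could not analyse and expected to perform better. We ask how much the substitute loses when the array is large. A relay could combine many soft observations in each output bit, and could tailor that combination to the code. Does any such processing beat the sign?

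Earlier work addresses parts of this question. Gomadam and Jafar [7] optimised a signal-to-noise ratio over memoryless relays with an average power constraint. Capacity results for relays that are ignorant of the code are known when they have digital links to the receiver [8]. Wu and Xie [9] asked whether knowing a random codebook helps a relay that cannot decode it, and proved that it does not help with lossless compression. On the other hand, partial decoding of sparse codes can be useful [10]. We know of no previous converse establishing demodulation as optimal among all block operations.

We prove such a converse for typical random codes, in the range of rates given in the abstract. One ingredient is that knowledge of an undecodable random code is useless to a large array. The other is that, among bounded functions of a noisy uniform binary word, the hard decision on one symbol transmits the largest coherent power. For a binary symmetric channel the latter follows from Witsenhausen's theorem on maximal correlation [11], and its entropic analogue is the Courtade–Kumar problem [12]. For Gaussian noise, maximal correlation overestimates the answer, by a factor approaching $\pi/2$ at high noise.

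Section II defines the model, and Section III reduces a large array to its mean response. Section IV proves the spectral inequality and derives the thresholds. Section V contains our conclusions.

## II. The Model

### A. Random Codes

A binary code of length $M$ and rate $R>0$ is a list of $\lceil e^{MR}\rceil$ words $\mathbf t\in\{\pm1\}^M$, one of which is sent uniformly at random. Rates are in nats unless bits are specified. In a *random code*, all symbols of all words are independent and uniform. A property is *typical* if its probability tends to one as $M\to\infty$.

Let $Z$ be a standard normal variable, with distribution function $\Phi$. The Gaussian channel with inputs $\pm B$ has capacity and minimum mean-square error
$$
C(B)=\ln2-\mathbb E\ln\big(1+e^{-2B(B+Z)}\big),\qquad \varepsilon(B)=1-\mathbb E\tanh\big(B(B+Z)\big).
$$
The function $x\mapsto C(\sqrt x)$ is strictly increasing and concave [13].

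### B. The Relay Array

The $L$ relays and the final receiver observe
$$
\mathbf r_i=c\,\mathbf t+\boldsymbol\nu_i,\qquad 
\mathbf r=a\,\mathbf t+\frac bL\sum_{i=1}^L \mathbf f_i(\mathbf r_i)+\boldsymbol\nu ,
$$
where $a\ge0$, $b,c>0$, and the noises are independent standard Gaussian vectors. The large-array potential of [6] corresponds to $a=b=1/\sigma_f$ and $c=1/\sigma_r$. Noise shared between nodes is not considered.

The maps $\mathbf f_i:\mathbb R^M\to\{\pm1\}^M$ are arbitrary measurable functions. They may differ between relays, depend on the code and use the whole block. Our upper bounds therefore also apply to relays-without-delay.

Demodulation means $f_i^\mu(\mathbf y)=\operatorname{sgn}y^\mu$. Its overlap with the transmitted symbol, and the resulting mean amplitude at the receiver, are
$$
m=2\Phi(c)-1,\qquad A=a+bm .
$$

## III. Statistical Physics of Relaying

We treat the random code as quenched disorder and optimise the relays after it has been drawn.

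- The array is *ferromagnetic* at rate $R$ if, for every sufficiently large $L$, relay maps and a decoder can be chosen so that the block error probability, averaged over codes, vanishes as $M\to\infty$.
- It is *paramagnetic* if there are $\epsilon>0$ and $L_0$ such that, for a typical code, the error probability exceeds $\epsilon$ for all $L\ge L_0$, all relay maps and all decoders.

A *response* is a map of the form
$$
\mathbf w(\mathbf t)=\mathbb E\,\mathbf f(c\,\mathbf t+\boldsymbol\nu_1),\qquad \mathbf f:\mathbb R^M\to[-1,1]^M .
$$
The response of the array is given by $\mathbf f=L^{-1}\sum_i\mathbf f_i$. For any map $\mathbf w:\{\pm1\}^M\to[-1,1]^M$ and any law $\pi$ of $\mathbf t$, put
$$
\mathbf v=a\mathbf t+b\mathbf w(\mathbf t),\qquad I_\pi[\mathbf w]=\frac1M I(\mathbf t;\mathbf v+\boldsymbol\nu),\qquad \|\mathbf w\|_\pi^2=\frac1M\mathbb E_\pi|\mathbf w|^2 .
$$
The subscript $0$ denotes the uniform law on $\{\pm1\}^M$, and $h$ denotes differential entropy. The second part of the next lemma is a form of the continuity estimate of Polyanskiy and Wu [14].

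**Lemma 1.** *An array with response $\mathbf w$ satisfies*
$$
\frac1M I(\mathbf t;\mathbf r)\le I_\pi[\mathbf w]+\frac{b^2}{2L}. \tag{1}
$$
*Any two maps into $[-1,1]^M$ satisfy*
$$
\big|I_\pi[\mathbf w]-I_\pi[\mathbf w']\big|\le 2b(a+b)\,\|\mathbf w-\mathbf w'\|_\pi . \tag{2}
$$

*Proof.* Let $e^{-H}$ be the density of $\mathbf v+\boldsymbol\nu$. Then $\nabla H(\mathbf y)=\mathbf y-\langle\mathbf v\rangle_{\mathbf y}$, where the bracket is the posterior mean. The Hessian of $H$ is the identity minus the posterior covariance, so it is at most the identity.

Write $\mathbf r=\mathbf v+\boldsymbol\nu+b\mathbf e$. The relays are independent given $\mathbf t$, so $\mathbb E[\mathbf e|\mathbf t,\boldsymbol\nu]=0$ and $\mathbb E|\mathbf e|^2\le M/L$. Gibbs' inequality and Taylor's formula give
$$
h(\mathbf r)\le\mathbb EH(\mathbf r)\le h(\mathbf v+\boldsymbol\nu)+\frac{b^2M}{2L}.
$$
Since $h(\mathbf r|\mathbf t)\ge h(\boldsymbol\nu)$, this proves (1).

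Similarly, $h(\mathbf v'+\boldsymbol\nu)-h(\mathbf v+\boldsymbol\nu)\le\mathbb E[H(\mathbf v'+\boldsymbol\nu)-H(\mathbf v+\boldsymbol\nu)]$. On the segment joining the two arguments, $\nabla H$ equals $\boldsymbol\nu$ plus a vector of length at most $2(a+b)\sqrt M$. The term $\boldsymbol\nu\cdot(\mathbf v'-\mathbf v)$ has mean zero. Integrating along the segment, and then exchanging $\mathbf v$ and $\mathbf v'$, proves (2). ∎

Two strategies give lower bounds. If $R<C(\min\{c,a+b\})$, each relay can decode and retransmit the codeword, and a union bound over the $L+1$ decoders shows that the error vanishes. This strategy needs access to the whole block.

Demodulation produces the memoryless channel $r=At+\nu+be$. The conditional entropy of a uniform $t$ is at most $\mathbb E\ln(1+e^{-2Atr})$, and this integrand has second derivative at most $A^2$ in $r$. Hence
$$
I(t;r)\ge C(A)-\frac{A^2b^2}{2L}. \tag{3}
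$$
The array is therefore ferromagnetic whenever
$$
R<C(A^*),\qquad A^*=\max\big\{a+bm,\ \min\{c,a+b\}\big\}. \tag{4}
$$

For upper bounds we use the relative entropy of $\mathcal N(u,1)$ with respect to the equal mixture of $\mathcal N(\pm B,1)$,
$$
\psi_B(u)=\frac{u^2+B^2}2-\mathbb E\ln\cosh\big(B(u+Z)\big).
$$
This function is even, and
$$
\psi_B(B)=C(B),\qquad\psi_B'(B)=B\varepsilon(B),\qquad 1-B\sqrt{2/\pi}\le\psi_B''\le1 . \tag{5}
$$
The lower bound uses $\int\operatorname{sech}^2=2$ and the bound $1/\sqrt{2\pi}$ on the normal density.

For $U$ independent of $Z$, Gibbs' inequality gives $h(U+Z)-h(Z)\le\mathbb E\psi_B(U)$. In particular, if $t=\pm1$ and $(t,D)$ is independent of $Z$, then
$$
h(At+bD+Z)-h(Z)\le C(A)+bA\varepsilon(A)\,\mathbb E[tD]+\frac{b^2}2\mathbb ED^2 . \tag{6}
$$

## IV. Spectral Analysis

Expand one component of a response in multi-spin terms,
$$
w(\mathbf t)=\sum_{S\subseteq\{1,\dots,M\}}\hat w(S)\prod_{\mu\in S}t^\mu .
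$$
We bound the couplings $\hat w(S)$ using three classical results.

- **Ehrhard's inequality** [15]. For nonempty closed convex sets $K,K'$ and the standard Gaussian measure $\gamma$, we have $2\Phi^{-1}(\gamma(\tfrac12K+\tfrac12K'))\ge\Phi^{-1}(\gamma(K))+\Phi^{-1}(\gamma(K'))$.
- **Blackwell's theorem** [16]. Consider two channels with binary input and real output. Suppose every test on the second is matched by a test on the first with neither error probability larger. Then the second is the first followed by a Markov kernel.
- **Borell's inequality** [17]. Let $(G^\mu,G'^\mu)$ be independent pairs of standard normals with correlation $\rho\in(0,1)$. If $g:\mathbb R^M\to[0,1]$ has $\mathbb Eg(\mathbf G)=\Phi(x)$, then $\mathbb E\,g(\mathbf G)g(\mathbf G')\le\mathbb P(G^1\le x,\,G'^1\le x)$.

The last probability equals
$$
\Phi(x)^2+\frac1{2\pi}\int_0^\rho \frac{e^{-x^2/(1+s)}}{\sqrt{1-s^2}}\,ds .
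$$
We choose $\rho=\sin(\pi m/2)$. After rescaling, every $g$ with values in $[-1,1]$ satisfies
$$
\mathbb E\,g(\mathbf G)g(\mathbf G')-(\mathbb Eg)^2\le\frac2\pi\arcsin\rho=m, \tag{7}
$$
with equality for $g=\operatorname{sgn}G^1$.

The key step is to simulate the relay's channel from such a Gaussian pair.

**Lemma 2.** *Let $G,G'$ be standard normals with correlation $\rho$, and let $t=\operatorname{sgn}G'$. There is a Markov kernel that turns $G$ into a variable whose law given $t$ is $\mathcal N(ct,1)$.*

*Proof.* The probability $F(x)=\mathbb P(G\le x\,|\,t=1)$ is the Gaussian measure of the convex set
$$
K_x=\big\{(z_1,z_2):\rho|z_1|+\sqrt{1-\rho^2}\,z_2\le x\big\}.
$$
The equality case of (7) gives $F(0)=(1-m)/2=\Phi(-c)$. Since $\tfrac12K_x+\tfrac12K_{-x}\subseteq K_0$, Ehrhard's inequality yields
$$
\Phi^{-1}(F(x))+\Phi^{-1}(F(-x))\le-2c. \tag{8}
$$
Thresholding $G$ at $x$ gives error probabilities $F(x)$ and $F(-x)$. The Neyman–Pearson tests for $\mathcal N(\pm c,1)$ have error probabilities $\Phi(z-c)$ and $\Phi(-z-c)$. Given $z$, choose $x$ with $F(x)=\Phi(z-c)$. Then (8) gives $F(-x)\le\Phi(-z-c)$, and Blackwell's theorem applies. ∎

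**Theorem 1.** *For all $c>0$, all $M$ and all measurable $f:\mathbb R^M\to[-1,1]$, the function $w(\mathbf t)=\mathbb Ef(c\mathbf t+\boldsymbol\nu_1)$ satisfies*
$$
\sum_{S\ne\emptyset}m^{1-|S|}\,\hat w(S)^2\le m^2. \tag{9}
$$
*In particular $\operatorname{Var}w\le m^2$ for uniform $\mathbf t$. Both bounds are attained by $f(\mathbf y)=\operatorname{sgn}y^1$.*

*Proof.* Put $t^\mu=\operatorname{sgn}G'^\mu$, and apply the kernel of Lemma 2 independently to each $G^\mu$ to obtain $\mathbf y$. Then $(\mathbf t,\mathbf y)$ has the law of a uniform word and its observation by a relay. Let $g(\mathbf G)=\mathbb E[f(\mathbf y)|\mathbf G]$.

The bilinear form $(g_1,g_2)=\mathbb E\,g_1(\mathbf G)g_2(\mathbf G')$ is symmetric and positive semidefinite, since its eigenvalues in the Hermite basis are powers of $\rho$. The functions $\chi_S=\prod_{\mu\in S}\operatorname{sgn}G^\mu$ are orthogonal for this form, with
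$$
(\chi_S,\chi_S)=m^{|S|},\qquad(g,\chi_S)=\hat w(S).
$$
Bessel's inequality and (7) now give
$$
\sum_Sm^{-|S|}\hat w(S)^2\le(g,g)\le\hat w(\emptyset)^2+m,
$$
which is (9). For the sign, $w=mt^1$. ∎

The Gaussian nature of the noise matters. On an erasure channel with survival probability $m$, one symbol has overlap $m$, while the majority of many symbols gives a variance tending to $(2/\pi)\arcsin m$. This exceeds $m^2$ for small $m$.

### A. Relays Without the Code

Relays that do not know a random code see a uniform word, so the relevant quantity is $I_0[\mathbf w]$. Demodulation gives $I_0=C(A)$.

**Theorem 2.** *Every response, at every block length, satisfies $I_0[\mathbf w]\le\frac12\ln(1+A^2)$. It satisfies $I_0[\mathbf w]\le C(A)$ under either of the conditions*
$$
km^k\le m+a/b\quad\text{for all integers }k\ge1, \tag{10}
$$
$$
bm\le A\,\varepsilon(A). \tag{11}
$$

*Proof.* Theorem 1 gives $\operatorname{Var}v^j\le A^2$ for each component $j$. The first bound follows because Gaussians maximise entropy at given variance.

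Assume (10). Let $\partial_\mu\mathbf v$ be half the difference between the values of $\mathbf v$ at $t^\mu=1$ and $t^\mu=-1$, and let $\mathbf t^{\setminus\mu}$ denote the other spins. As the spins are independent,
$$
I(\mathbf t;\mathbf v+\boldsymbol\nu)\le\sum_\mu I(t^\mu;\mathbf v+\boldsymbol\nu\,|\,\mathbf t^{\setminus\mu})=\sum_\mu\mathbb E\,C(|\partial_\mu\mathbf v|).
$$
Parseval's identity gives $\sum_\mu\mathbb E|\partial_\mu\mathbf v|^2=\sum_j\sum_S|S|\,\hat v^j(S)^2$. By concavity of $C(\sqrt{\cdot})$, it suffices to bound each inner sum by $A^2$.

Put $x=\hat w^j(\{j\})\in[-m,m]$ and $\kappa=\max_kkm^{k-1}\ge1$. By (9),
$$
\begin{aligned}
\sum_S|S|\,\hat v^j(S)^2&\le(a+bx)^2+b^2\kappa(m^2-x^2)\\
&=A^2-b(m-x)\big[2a-b(\kappa-1)(m+x)\big].
\end{aligned}
$$
Condition (10) says $b(\kappa-1)m\le a$, so the bracket is nonnegative.

Now assume (11), and take $D=w^j-\mathbb Ew^j-mt^j$. Then $\mathbb E[t^jD]=x-m$, and Theorem 1 gives $\mathbb ED^2\le2m(m-x)$. By (6),
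$$
h(v^j+\nu^j)-h(\nu^j)\le C(A)-b(m-x)\big[A\varepsilon(A)-bm\big]\le C(A).
$$
Summing over $j$ completes the proof. ∎

Condition (10) holds for all gains when $m\le1/2$. It also holds when $a\ge b$ and $m\le0.8$, since $km^k-m$ is convex in $m$, vanishes at $0$, and is below $0.84$ at $m=0.8$ for every $k$.

Since $\varepsilon(A)\ge1-A^2$, condition (11) holds at every relay noise level when $a\ge b$ and $A^2\le1/2$.

### B. Relays That Know a Typical Code

A relay map has far more parameters than there are codewords, so it might be fitted to the code. Its response, however, is approximately determined by about $e^{MC(c)}$ samples of the map. We show this using the truncated likelihood ratios familiar from channel resolvability and importance sampling [18].

**Theorem 3.** *Let $R>C(c)$ and $\delta>0$, and let $\pi$ be the law of the transmitted word for a given code. For a typical code, all responses simultaneously satisfy*
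$$
I_\pi[\mathbf w]\le I_0[\mathbf w]+\delta .
$$

*Proof.* Choose $C(c)<R_1<R_2<R$. Let $p(\mathbf y|\mathbf t)$ be the density of a relay's observation, and $q(\mathbf y)$ its average over uniform $\mathbf t$. Set $\Lambda(\mathbf t,\mathbf y)=p(\mathbf y|\mathbf t)/q(\mathbf y)$ when this ratio is at most $e^{MR_1}$, and $\Lambda=0$ otherwise.

Under $p(\cdot|\mathbf t)$, the logarithm of the ratio is a sum of $M$ independent, identically distributed terms of mean $C(c)$, whose law does not depend on $\mathbf t$. Thus $\eta_M=1-\int q\Lambda\,d\mathbf y$ is independent of $\mathbf t$ and tends to zero.

Independently of the code, draw $n=\lceil e^{MR_2}\rceil$ independent points $\mathbf y_k$ from $q$. For each table $s=(\mathbf s_1,\dots,\mathbf s_n)\in\{\pm1\}^{Mn}$, define
$$
\mathbf w_s(\mathbf t)=\operatorname{clip}\Big[\frac1n\sum_{k=1}^n\Lambda(\mathbf t,\mathbf y_k)\,\mathbf s_k\Big],
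$$
where each coordinate is clipped to $[-1,1]$.

*No table fits the code.* Fix the points and a table. Let $M\,d(\mathbf t)$ be the relative entropy of $\mathcal N(a\mathbf t+b\mathbf w_s(\mathbf t),\mathrm{Id})$ with respect to its average over uniform $\mathbf t$. By convexity, $0\le d\le2(a+b)^2$. The uniform mean of $d$ is $I_0[\mathbf w_s]$, while its mean over the codewords is at least $I_\pi[\mathbf w_s]$.

Let $\mathcal E$ be the event that some table has $I_\pi[\mathbf w_s]>I_0[\mathbf w_s]+\delta/2$. Hoeffding's inequality and a union bound give
$$
\mathbb P(\mathcal E)\le2^{Mn}\exp\Big[-\frac{\delta^2e^{MR}}{8(a+b)^4}\Big]\longrightarrow0 .
$$

*Each response is close to a table.* Call a code bad if some response violates the theorem, and fix one such response $\mathbf w$, with its map $\mathbf f$, for each bad code. This choice does not involve the points.

Draw the entries $s_k^\mu=\pm1$ independently with means $f^\mu(\mathbf y_k)$. For each $\mathbf t$ and $\mu$, the $n$ variables $\Lambda(\mathbf t,\mathbf y_k)s_k^\mu$ are independent. Their common mean is within $\eta_M$ of $w^\mu(\mathbf t)$, and their second moment is at most $e^{MR_1}$. Clipping only reduces the error, so
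$$
\mathbb E\big(w_s^\mu(\mathbf t)-w^\mu(\mathbf t)\big)^2\le\eta_M^2+e^{-M(R_2-R_1)} .
$$
This bound is uniform in the code and in $\mathbf f$. For large $M$, Markov's inequality therefore gives
$$
2b(a+b)\big(\|\mathbf w_s-\mathbf w\|_\pi+\|\mathbf w_s-\mathbf w\|_0\big)\le\delta/2
$$
with conditional probability at least $1/2$. By (2), $\mathcal E$ then occurs. Hence the probability of a bad code is at most $2\mathbb P(\mathcal E)$. ∎

We can now locate the transition.

**Theorem 4.** *Suppose that either*

1. *$R\le C(\Phi^{-1}(3/4))\approx0.269$ bit, with arbitrary gains, or*
2. *$R\le C(\sqrt{\pi/2})\approx0.64$ bit, with $a\ge b$.*

*Then the array is ferromagnetic if $R<C(A^*)$ and paramagnetic if $R>C(A^*)$, where*
$$
A^*=\max\big\{a+b\operatorname{erf}(c/\sqrt2),\ \min\{c,a+b\}\big\}.
$$

*Proof.* The first assertion is (4). If $R>C(A^*)$, then $R>C(A)$, and either $R>C(c)$ or $R>C(a+b)$.

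Suppose $R>C(c)$. Then $m<1/2$ in case 1, and $m<2\Phi(\sqrt{\pi/2})-1<0.8$ in case 2. In both cases (10) holds. For a typical code, (1) and Theorems 2 and 3 give
$$
\frac1M I(\mathbf t;\mathbf r)\le C(A)+\delta+\frac{b^2}{2L}
$$
for all $L$ and all relay maps. The right side is below $R$ for small $\delta$ and large $L$.

Suppose instead that $R>C(a+b)$. Then $B=a+b<\sqrt{\pi/2}$, so $\psi_B$ is convex by (5), and is at most $C(B)$ on $[-B,B]$. Every noiseless received symbol lies in this interval, so $I(\mathbf t;\mathbf r)\le MC(B)$. This is the known optimality of binary signalling at low peak amplitude [19].

In either case, Fano's inequality bounds the error probability away from zero. ∎

Consider the gains of [6] and its code rate of $1/4$ bit, at which a single link tolerates a noise variance of about $2.40$. For $\sigma_r^2<2.40$ the relays decode, and the threshold is $\sigma_f^2\approx9.60$. For $\sigma_r^2>2.40$ the optimal threshold is
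$$
\sigma_f^2\approx2.40\,\big[1+\operatorname{erf}\big(1/(\sqrt2\,\sigma_r)\big)\big]^2 .
$$
It falls discontinuously from $9.60$ to $5.27$ when the relays cease to decode. No partial decoding of a typical code softens the fall.

Some restriction on the rate is necessary. Take $a=0$, and choose $k$ so large that a ball of radius $3$ in $\mathbb R^k$ has volume below one. A maximal packing then provides $2^k$ points of $[-1,1]^k$ at mutual distance at least $3$. Let $\mathbf f$ map the signs of each block of $k$ observations bijectively to these points; averages of $L$ binary outputs approximate this map as $L\to\infty$.

For large $c$, the responses are at least $2.5$ apart, so each block is misidentified with probability at most $2^k\Phi(-1.25b)$. By Fano's inequality, $\ln2-I_0[\mathbf w]=o(\Phi(-b))$ as $b\to\infty$. In contrast, $\ln2-C(A^*)\ge\Phi(-b)$, since $A^*\le b$. Block processing thus wins at some rates close to one bit.

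### C. Arbitrary Codes

Specially structured codes can also exceed $C(A^*)$. With $a=0$, send every symbol twice, and let each relay repeat the sign of the sum of its two observations. This binary version of bursty relaying [3] achieves $\frac12C(\sqrt2\,b\operatorname{erf}c)$. As $c\to0$ at fixed $A=bm$, the rate tends to $\frac12C(2A)$, which exceeds $C(A)$ for small $A$.

A direct link can remove every such advantage. To show this we give the receiver a second observation with correlated noise, following Sato [20], and use it to subtract whatever the relays infer about a symbol from the other symbols.

**Theorem 5.** *Suppose that some $c'\in[c,A)$ satisfies*
$$
b\Big(m+\frac{c^2}{c'^2}\coth c\Big)\le A\,\varepsilon(A)\Big(1-\frac{c'^2}{A^2}\Big). \tag{12}
$$
*Then the capacity $\mathcal C_L$ of the array, over all binary codes and all relay maps, obeys*
$$
C(A)-\frac{A^2b^2}{2L}\le\mathcal C_L\le C(A)+\frac{b^2}{2L}.
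$$

*Proof.* By (1), (3) and Fano's inequality, it suffices to prove $I_\pi[\mathbf w]\le C(A)$ for every $\pi$ and every response.

Fix a site $\mu$. Averaging $f^\mu$ over the noise at that site alone gives $\alpha+(m-\ell)t^\mu$, where $\alpha$ and $\ell$ are functions of the relay's other observations $\mathbf y^{\setminus\mu}$. We claim that
$$
0\le\ell\le2m,\qquad\alpha^2\le2\ell\coth c. \tag{13}
$$
Fix $\mathbf y^{\setminus\mu}$, and let $Y$ have the density $q_1$ of the equal mixture of $\mathcal N(\pm c,1)$. Put $k(Y)=1-f^\mu(Y)\operatorname{sgn}Y\in[0,2]$. Since $\mathbb E|\tanh cY|=m$,
$$
\ell=\mathbb E\big[k(Y)|\tanh cY|\big],\qquad\alpha=-\mathbb E[k(Y)\operatorname{sgn}Y].
$$
The first claim follows. The function $kq_1$ is at most one, and has integral at least $|\alpha|$ over one of the two half-lines. As $|\alpha|\le1$, this gives
$$
\ell\ge\int_0^{|\alpha|}\tanh(cy)\,dy\ge\tfrac12\alpha^2\tanh c,
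$$
which proves (13).

Put $\lambda=c'/A$ and $\tau=c/c'$. With new independent standard Gaussian vectors $\boldsymbol\xi$ and $\boldsymbol\zeta$, define
$$
\mathbf z=\lambda(A\mathbf t+\boldsymbol\nu)+\sqrt{1-\lambda^2}\,\boldsymbol\xi,\qquad
\phi^\mu(\mathbf z)=\mathbb E_{\boldsymbol\zeta}\,\alpha\big(\tau\mathbf z^{\setminus\mu}+\sqrt{1-\tau^2}\,\boldsymbol\zeta\big).
$$
Given $\mathbf t$, the vector $\mathbf z-c'\mathbf t$ is standard Gaussian, and $\phi^\mu$ is an Ornstein–Uhlenbeck smoothing of $\alpha$ with correlation $\tau$. Therefore $\mathbb E[\phi^\mu|\mathbf t]=\mathbb E[\alpha|\mathbf t]$ and $\operatorname{Var}(\phi^\mu|\mathbf t)\le\tau^2\,\mathbb E[\alpha^2|\mathbf t]$.

The deviation
$$
D^\mu=w^\mu-mt^\mu-\phi^\mu=-t^\mu\,\mathbb E[\ell|\mathbf t]-\big(\phi^\mu-\mathbb E[\phi^\mu|\mathbf t]\big)
$$
consequently satisfies, by (13),
$$
\mathbb E[t^\mu D^\mu]=-\mathbb E\ell,\qquad\mathbb E(D^\mu)^2\le2(m+\tau^2\coth c)\,\mathbb E\ell . \tag{14}
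$$

Apply two volume-preserving shears to the pair $(\mathbf v+\boldsymbol\nu,\mathbf z)$, obtaining
$$
\mathbf x=\mathbf v+\boldsymbol\nu-b\boldsymbol\phi(\mathbf z)=A\mathbf t+b\mathbf D+\boldsymbol\nu,\qquad
\mathbf x'=\mathbf z-\lambda\mathbf x=\sqrt{1-\lambda^2}\,\boldsymbol\xi-\lambda b\mathbf D .
$$
Subadditivity of entropy gives
$$
I(\mathbf t;\mathbf v+\boldsymbol\nu,\mathbf z)\le\sum_\mu\Big\{\big[h(x^\mu)-h(\nu^\mu)\big]+\big[h(x'^\mu)-h(\sqrt{1-\lambda^2}\,\xi^\mu)\big]\Big\}.
$$
Because $\phi^\mu$ does not involve $z^\mu$, the pair $(t^\mu,D^\mu)$ is independent of $(\nu^\mu,\xi^\mu)$. The first bracket is thus bounded by (6). The Gaussian entropy bound shows that the second is at most $\lambda^2b^2\,\mathbb E(D^\mu)^2/[2(1-\lambda^2)]$. By (14), each summand is at most
$$
C(A)-b\,\mathbb E\ell\,\Big[A\varepsilon(A)-\frac{b(m+\tau^2\coth c)}{1-\lambda^2}\Big],
$$
and the last bracket is nonnegative by (12). ∎

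For any fixed $a,b>0$, condition (12) holds for all sufficiently small $c$: take $c'=a/2$. For any fixed $c<a$, it holds for all sufficiently small $b$: take $c'=c$.

If instead $c>a$ and $b$ is small, decoding achieves $C(a+b)>C(A)$. For a weak, large array, the boundary of optimality of demodulation is therefore $c=a$, where each relay hears the source exactly as well as the receiver does.

## V. Conclusions

We optimised a large array of one-bit relays over all block operations. For typical random codes, at the rates covered by Theorem 4, the threshold is attained either by decoding the whole message or by demodulating each symbol. At the rate and gains studied in [6], this determines the threshold for every relay noise level. Under condition (12), demodulation achieves the many-relay capacity without any assumption on the binary code.

The results do not say that relay decoding is useless for a fixed low-density parity-check code, whose local constraints can raise the relay's overlap above $m$. They show that, where Theorem 4 applies, exceeding $C(A^*)$ requires structure that a typical code lacks, and that under (12) no structure suffices.

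The typical threshold at high rates, the exact capacity at finite $L$, and the effect of noise shared between nodes remain open.
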